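# Distribution-free bounds on the average error of shuffle-corrected information in balanced experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limited sampling bias of mutual information is often corrected by subtracting the information left after stimuli and responses have been paired at random. We ask how much information this procedure can invent. When all stimuli are presented the same number of times and the responses fall into fixed bins, the corrected measure lies, on average, between 0 and $\frac{12}{7}\log2=1.188\ldots$ times the true information. This holds for any number of stimuli, bins and independent trials, and the constant is the best possible. For every fixed design with unequal numbers of trials, no constant exists. A larger constant covers fixed smoothing kernels and, for equiprobable stimuli drawn at random, any regularization computed from the responses alone. For such regularizations, and stimuli drawn at random with arbitrary known probabilities, we also give a modified correction that applies to the conditional information. Its average is at most $2\log2$ times the true value, and this constant is again the best possible.

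## 1. Introduction

Information measured from a small number of trials is biased upward. One of the oldest remedies is to shuffle the stimulus labels, measure the information again and subtract the result (Optican *et al* 1991). The remedy needs no model of the responses, and it is also standard outside neurophysiology, where it gives the numerator of the adjusted mutual information (Vinh *et al* 2010).

Panzeri and Treves (1996) raised three objections to it. The shuffled information can greatly exceed the bias. With regularized responses it can also fall short of the bias. And it is of no use for the information about one particular stimulus. They concluded that no general rule links the shuffled information to the bias.

The two directions of error have different consequences. Subtracting too much hides information, whereas subtracting too little reports information that the cell does not carry. Since the bias can be many times larger than the true information, even a slight shortfall might produce a large spurious result. We therefore ask: *by what factor can the corrected measure exceed the true information, on average?*

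For binned responses and fixed numbers of trials we find the worst factor exactly. It is less than 1.19 when the numbers of trials are equal, and infinite otherwise. The same method gives bounds for regularized responses and, after a change in the correction, for the conditional information.

## 2. Shuffled information from limited samples

Logarithms are natural; our constants are ratios and are the same for information in bits. There are $S\ge2$ stimuli, with probabilities $p(s)>0$. The response $r$ to stimulus $s$ has an arbitrary distribution $P_s$, and $P=\sum_sp(s)P_s$. The conditional and mutual information are

$$I(s)=\int \mathrm dP_s\,\log\frac{\mathrm dP_s}{\mathrm dP},\qquad I=\sum_sp(s)I(s).\tag{1}$$

The data are $N$ independent trials $(s_j,r_j)$, of which $N_s$ have stimulus $s$. Angular brackets denote the average over outcomes of the experiment.

A *regularization* spreads trial $j$ over finitely many bins $i$, with weights $x_{ij}\ge0$ such that $\sum_ix_{ij}=1$. We call it

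- a *binning* if every weight is 0 or 1;
- *fixed* if $x_{ij}=E_i(r_j)$ for functions $E_i$ chosen in advance;
- *blind* if the weights are any measurable function of $(r_1,\dots,r_N)$, computed without the stimulus labels.

For a fixed binning, $p(i|s)$ and $p(i)$ are the bin probabilities and $p_{\min}$ is the smallest non-zero $p(i)$. The information values of the binned response are $I^{\rm D}(s)\le I(s)$ and $I^{\rm D}\le I$.

Put $\phi(z)=z\log z$, $Z_i(s)=\sum_{j:s_j=s}x_{ij}$ and $T_i=\sum_jx_{ij}$. The raw estimates, obtained by using frequencies in place of probabilities, are given by

$$F(s)\equiv N_sI_N(s)=\sum_i\phi(Z_i(s))-\phi(N_s)-\sum_iZ_i(s)\log\frac{T_i}N,\tag{2}$$

$$NI_N=\sum_sF(s)=\sum_{s,i}\phi(Z_i(s))-\sum_s\phi(N_s)-\sum_i\phi(T_i)+\phi(N).\tag{3}$$

Empty bins are omitted, and $F(s)=0$ if $N_s=0$. The shuffled information $I_{\rm sh}$ is the mean of $I_N$ over all permutations of the labels, with the weights held fixed. The corrected measure is

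$$J=I_N-I_{\rm sh}.\tag{4}$$

Using only a few random permutations leaves $\langle J\rangle$ unchanged.

Treves and Panzeri (1995) and Panzeri and Treves (1996) found that, for binned responses, $\langle I_{\rm sh}\rangle$ and the bias agree to order $1/N$ when every bin is well sampled by every stimulus. Vinh *et al* (2010) gave an exact hypergeometric formula for $I_{\rm sh}$, and an upper bound that vanishes for large $N$ at fixed table size. Mandros *et al* (2017) used $J$ as a score that is consistent and has zero mean under independence, and examined its bias under dependence by simulation. The shuffling of Montemurro *et al* (2007) is a different operation, performed among responses to the same stimulus.

Other estimators have their own guarantees. Variational estimators can be built so as not to exceed $I$ on average (Poole *et al* 2019), but this says nothing about (4). The minimax theory of entropy estimation (Paninski 2003, Jiao *et al* 2015, Wu and Yang 2016) controls an additive error, which grows with the number of bins. We know of no earlier bound on $\langle J\rangle$ that is proportional to $I$ and uniform in the sample size and the number of bins.

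## 3. The average error with prescribed numbers of trials

In this section the $N_s$ are set in advance and $p(s)=N_s/N$. The design is *balanced* if every $N_s$ equals the same $n$. We take $n\ge2$, since $J=0$ when $n=1$. The inequalities we need are derived in appendix A, and the theorems are proved in appendix B.

### 3.1. Simple binning

The answer involves the numbers

$$a_0=0,\qquad a_k=k\,[\phi(k+1)-2\phi(k)+\phi(k-1)]\quad(k\ge1).\tag{5}$$

They decrease from $a_1=2\log2$ towards 1, and to five decimal places $a_1,\dots,a_4$ are 1.38629, 1.04650, 1.01939 and 1.01069. Define

$$A_n(p)=\sum_{k=0}^{n-1}\binom{n-1}kp^k(1-p)^{n-1-k}a_k,\qquad c_n=\max_{0\le p\le1/2}A_n(p),\tag{6}$$

$$\ell_n(p)=1-\frac{1-(1-p)^n}{np}.\tag{7}$$

The function $\ell_n$ is positive and increasing on $(0,1]$.

**Theorem 1.** *In a balanced design with a fixed binning,*

$$\ell_n(p_{\min})\,I^{\rm D}\ \le\ \langle J\rangle\ \le\ \frac{2n}{2n-1}\,c_n\,I^{\rm D}\ \le\ \frac{12\log2}{7}\,I^{\rm D}.\tag{8}$$

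*For each $n\ge2$, the factor $2nc_n/(2n-1)$ is the smallest that is valid for all $S$, all fixed binnings and all response distributions. It equals $\frac{12}7\log2$ when $n=4$.*

**Table 1.** The constants in theorem 1.

| $n$ | $c_n$ | $2nc_n/(2n-1)$ |
|---|---|---|
| 2 | $\log2$ | 0.924 |
| 3 | $\frac32\log3-\log2$ | 1.146 |
| 4 | $\frac32\log2$ | 1.188 |
| 5 | $\log2-\frac32\log3+\frac54\log5=1.05702\ldots$ | 1.174 |
| $\ge6$ | $<1.057$ | $<1.154$ |

In particular, although the shuffled information does not determine the bias, it confines it to an interval for every distribution:

$$\langle I_{\rm sh}\rangle-I^{\rm D}\ \le\ \langle I_N\rangle-I^{\rm D}\ \le\ \langle I_{\rm sh}\rangle+0.189\,I^{\rm D}.\tag{9}$$

The worst case is a very small experiment. Two stimuli are presented four times each, and the cell fires with probability $\frac12+\epsilon$ to one and $\frac12-\epsilon$ to the other, with $\epsilon\to0$. No multiplication of bins or stimuli can do worse.

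### 3.2. Smoothing kernels and network outputs

Fixed regularizations include convolution with a preset kernel followed by discretization. They also include the outputs of a network trained on separate data, if only the test labels are shuffled.

**Theorem 2.** *In a balanced design with any fixed regularization,*

$$0\le\langle J\rangle\le\frac{2n}{2n-1}\,2\log2\;I.\tag{10}$$

The factor is below 1.85. We do not claim that it is the best possible.

The right-hand side has to contain the unregularized $I$. Suppose that each $E_i(r)$ has the same mean under all stimuli, but that some $E_i(r)$ does not have the same distribution. The regularized information is then zero, while $\langle J\rangle>0$ (appendix B.1). Thus the shuffle can underestimate the bias even when the kernel does not depend on the data. By (10), however, the excess is limited by information that was really present before smoothing.

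### 3.3. Unequal numbers of trials

**Theorem 3.** *Fix any numbers $N_s\ge1$ that are not all equal. Then $\langle J\rangle/I$ is unbounded both above and below, even for binary responses.*

For example, take $N_1=1$ and $N_2=2$, with firing probabilities $q_1$ and $q_2$. Direct enumeration gives

$$\langle J\rangle=\tfrac49\log2\,(q_1-q_2)(1-2q_2).\tag{11}$$

For fixed $0<q_2<\frac12$ this is of first order in $q_1-q_2$, whereas $I$ is of second order. A similar distinction between equal and unequal cell probabilities is known for the power of goodness-of-fit tests (Cohen and Sackrowitz 1975, Haberman 1988).

## 4. The average error with randomly drawn stimuli

We now let the pairs $(s_j,r_j)$ be independent and identically distributed, and allow any blind regularization. Examples are equipopulated bins, clustering of the pooled responses, and smoothing along their principal components. Kernel widths estimated separately for each stimulus are not blind and are not covered.

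### 4.1. Conditional information and unequal probabilities

The first-order term behind theorem 3 can be removed when the $p(s)$ are known. Keep the weights fixed, and let $F_0(s)$ be the mean of $F(s)$ when all labels are drawn afresh from $p(\cdot)$. Let $F_j(s)$ be its mean when every label except the $j$th is drawn afresh. Both can be obtained by simulation. Define

$$J^*(s)=\frac1{Np(s)}\Big\{F(s)-F_0(s)-\sum_{j=1}^N[F_j(s)-F_0(s)]\Big\},\qquad J^*=\sum_sp(s)J^*(s).\tag{12}$$

The quantity subtracted from $F(s)$ is its projection in the sense of Hájek (1968), computed as if labels and responses were independent.

**Theorem 4.** *Let the stimuli be drawn at random with arbitrary known probabilities.*

*(i) For every blind regularization and every $s$,* $\ |\langle J^*(s)\rangle|\le2\log2\;I(s)$.

*(ii) For every blind binning,* $\ \langle J^*\rangle\le c_5I$*, where $c_5=1.05702\ldots$*

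*(iii) For every fixed binning,* $\ \langle J^*(s)\rangle\ge\ell_N\big(p(s)p_{\min}\big)I^{\rm D}(s)$*, and $\langle J^*(s)\rangle\to I^{\rm D}(s)$ as $N\to\infty$.*

*The constants in (i) and (ii) are the smallest that are valid for all $N$, all distributions and all regularizations of the stated kind.*

Random relabelling can therefore correct the information about a single stimulus. Part (i) also shows that no blind preprocessing, however closely fitted to the responses, can make an uninformative stimulus appear informative on average.

### 4.2. The ordinary shuffle with equiprobable stimuli

**Theorem 5.** *Let the stimuli be drawn at random with $p(s)=1/S$. For every blind regularization,*

$$\langle J\rangle\le2\log2\,\Big(1+\frac{2S}N\Big)I.\tag{13}$$

*For a blind binning whose occupancies $T_i$ are prescribed in advance, $\langle J\rangle\le c_5I$, and this constant is the best possible.*

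Equipopulated bins, with ties broken without reference to the labels, thus overstate the information by less than 5.8% on average in this design. We do not claim that (13) is sharp.

## 5. How much information does the correction discard?

Consider a balanced design with $R$ fixed bins, each of probability $p(i)=1/R$. Theorem 1 gives

$$\Big(1-\frac Rn\Big)I^{\rm D}\le\langle J\rangle\le1.058\,\frac{2n}{2n-1}\,I^{\rm D}.\tag{14}$$

This bounds the *relative* bias, however weak the signal and however many of the $p(i|s)$ vanish. With 40 trials per stimulus and four bins, $\langle J\rangle$ lies between $0.9\,I^{\rm D}$ and $1.08\,I^{\rm D}$. At $R=n$, the choice that Panzeri and Treves recommended for their analytical correction, (8) still guarantees the fraction $(1-1/n)^n\ge\frac14$ of $I^{\rm D}$.

With many more bins than trials the loss is real. In any balanced design with fixed bins,

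$$\langle J\rangle\le2\log2\;n\,\max_{i,s}p(i|s)\;I^{\rm D}\tag{15}$$

(appendix B.1). Hence no positive constant can replace $\ell_n(p_{\min})$ in (8), and the first objection of Panzeri and Treves stands.

## 6. Conclusions

In a balanced experiment with fixed bins, subtracting the shuffled information replaces an additive bias by a factor between 0 and 1.19. The same bound applies to an average over cells, each with its own distribution, bins and number of trials per stimulus. The guarantee is lost as soon as the stimuli presented to a cell have unequal numbers of trials, as may happen when faulty trials are discarded.

All our statements concern averages, and we have not studied the variance of $J$ or $J^*$. We have also left open the best constants for the mutual information under smoothing, and the case of data-dependent blind regularizations with prescribed $N_s$.

## Appendix A.

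We derive here three lemmas. Two standard formulae are used throughout. The first is

$$\phi(z)=\int_0^\infty\big[\mathrm e^{-tz}-1+z(1-\mathrm e^{-t})\big]\frac{\mathrm dt}{t^2};\tag{A1}$$

both sides vanish at 0 and 1 and have second derivative $1/z$. Consequently, bounded non-negative variables $Z,Z'$ with equal means satisfy

$$\langle\phi(Z)\rangle-\langle\phi(Z')\rangle=\int_0^\infty\big[\langle\mathrm e^{-tZ}\rangle-\langle\mathrm e^{-tZ'}\rangle\big]\frac{\mathrm dt}{t^2}.\tag{A2}$$

The second, for $0<x\le z$, is

$$\phi(z+x)-2\phi(z)+\phi(z-x)=\frac{x^2}z\sum_{l\ge1}\frac{(x/z)^{2l-2}}{l(2l-1)}\le2\log2\,\frac{x^2}z.\tag{A3}$$

It shows in particular that $a_k$ decreases to 1 for $k\ge1$.

### A.1. Binomial averages

Let $\Phi_n(p)$ be the mean of $\phi(K)$ for $K$ binomial with parameters $n$ and $p$. Such Bernstein polynomials are a familiar tool for the bias of entropy (Paninski 2003, Braess and Sauer 2004, Han *et al* 2015). Differentiating twice and using $(n-1)\binom{n-2}{k-1}=k\binom{n-1}k$ gives $\Phi_n''(p)=nA_n(p)/p$. We compare the two Taylor remainders

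$$B_n(q,p)\equiv\frac{\Phi_n(q)-\Phi_n(p)-\Phi_n'(p)(q-p)}n=\int_p^q\frac{q-v}v\,A_n(v)\,\mathrm dv,\tag{A4}$$

$$d(q,p)\equiv q\log\frac qp-q+p=\int_p^q\frac{q-v}v\,\mathrm dv.\tag{A5}$$

As in the theory of contraction coefficients (Choi *et al* 1994), the comparison reduces to one between second derivatives.

**Lemma 1.** *Let $n\ge2$.*

*(a) For probability vectors $q$ and $p$ with all $p_i>0$, $\ \sum_iB_n(q_i,p_i)\le c_n\sum_id(q_i,p_i)$.*

*(b) For $0\le q\le1$ and $0<p\le1$, $\ B_n(q,p)\ge\ell_n(p)\,d(q,p)$.*

*(c) The $c_n$ are as in table 1. In particular $c_n\le c_5$.*

*Proof.* Put $m=n-1$ and regard $A_n(p)$ as a function of the odds $z=p/(1-p)$. We first show that it lies below any tangent $\alpha+\mu z$, taken at a point $z_0>0$, whose slope $\mu$ is non-negative. Indeed,

$$(1+z)^m(\alpha+\mu z-A_n)=\mu z^{m+1}+\sum_{k=0}^m\binom mk\Big[\alpha+\frac{\mu k}{m+1-k}-a_k\Big]z^k .$$

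The brackets increase for $k\ge1$, so the coefficients of $z,\dots,z^{m+1}$ change sign at most once, from negative to positive. The polynomial has a double root at $z_0$. By Descartes' rule of signs it therefore has exactly two sign changes, a positive leading coefficient and no other positive root. It is thus non-negative for $z\ge0$.

(a) Take the tangent at a maximizer $p_0\in(0,\frac12]$ in (6). Either its slope is zero, or $p_0=\frac12$ and its slope is positive. In both cases

$$A_n(v)\le c_n+\mu\Big(\frac v{1-v}-1\Big)\quad(0<v<1),\qquad\mu\ge0.\tag{A6}$$

We may assume that there are at least two components. Let $\delta=q-p$, $v=p+\tau\delta$ with $0\le\tau<1$, and $V=\sum_i\delta_i^2/v_i$. Since $\delta_i=\sum_l\delta_l(\mathbf 1_{l=i}-v_i)$, the Cauchy–Schwarz inequality gives $\delta_i^2\le v_i(1-v_i)V$. Hence $\sum_i\delta_i^2/(1-v_i)\le V$, and (A6) yields

$$\sum_iA_n(v_i)\frac{\delta_i^2}{v_i}\le c_nV+\mu\Big(\sum_i\frac{\delta_i^2}{1-v_i}-V\Big)\le c_nV.$$

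Multiplying by $1-\tau$ and integrating over $\tau$ proves (a).

(b) We have $A_n(v)\ge1-(1-v)^{n-1}$. This lower bound is increasing, and its mean over $[0,p]$ is $\ell_n(p)$. That settles the case $q\ge p$. For $q<p$, (A4) and (A5) are integrals over $[0,p]$ with the non-decreasing weight $\max(1-q/v,0)$, and Chebyshev's integral inequality applies.

(c) For $n=2,3,4,5$, the derivative $A_n'(\frac12)$ is a positive multiple of $a_1$, $a_2$, $a_2+a_3-a_1$ and $2a_3+a_4-2a_1$, respectively. All four are positive. The tangent bound then gives $c_n=A_n(\frac12)$, which is the tabulated value.

For $n\ge6$, put $u=mz/5$. Then

$$(1+z)^m(1.057-A_n)=\sum_k(1.057-a_k)\binom mk\frac{(5u)^k}{m^k}.$$

At fixed $u$, the terms with $k=0,1$ do not depend on $m$. Those with $k\ge2$ are non-negative and increase with $m$. The sum is therefore at least its value for $m=5$, which is at least

$$1.057-1.65u+0.1u^2+0.37u^3+0.2u^4 .$$

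This is convex for $u\ge0$, and its tangent at $u=0.9$ is $0.04288+0.0123u>0$. So $c_n<1.057<c_5$. ∎

### A.2. Sampling without replacement

Let $y_1,\dots,y_S\ge0$, and form a list of length $N=Sn$ by repeating each value $n$ times. Write $M_k$ for the mean product of $k$ entries drawn from the list without replacement, and use a bar for the mean over the list. Maclaurin's inequality, valid for any non-negative list, states that $M_k\le\bar y^{\,k}$ (Hardy *et al* 1952). We need a converse. General comparisons of the two kinds of sampling through symmetric means are given by Han and Niles-Weed (2026); here we need an exact constant, which depends on the repetitions.

**Lemma 2.** *For $n,S\ge2$,*

$$0\le\bar y^{\,n}-M_n\le\frac{\overline{y^n}-\bar y^{\,n}}{2n-1}.$$

*Proof.* By homogeneity take $\bar y=1$, and put $\delta=y-1\ge-1$. Let $e_k$ be the elementary symmetric polynomials of the list, and let a superscript $(jl)$ indicate that entries $j$ and $l$ are omitted. Comparing monomials gives the classical identity

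$$\sum_{j<l}(y_j-y_l)^2e^{(jl)}_{k-1}=(N-k)e_1e_k-N(k+1)e_{k+1}.$$

In terms of means, it reads

$$M_k-M_{k+1}=\frac k{N-1}\,\frac1{N^2}\sum_{j<l}(\delta_j-\delta_l)^2M^{(jl)}_{k-1}.\tag{A7}$$

For $1\le k\le n-1$, Maclaurin's inequality gives

$$M^{(jl)}_{k-1}\le\Big(1-\frac{\delta_j+\delta_l}{N-2}\Big)^{k-1}\le\mathrm e^{-\lambda_k(\delta_j+\delta_l)},\qquad\lambda_k=\frac{k-1}{N-2}\le\beta\equiv\frac{n-2}{N-2}\le\frac1S .$$

If $S=2$, only pairs with $\delta_j+\delta_l=0$ contribute to (A7). Summing over $k$ gives $1-M_n\le\binom n2\overline{\delta^2}/(2n-1)$. The odd moments of $\delta$ vanish, so $\overline{y^n}-1\ge\binom n2\overline{\delta^2}$, and the lemma follows. From now on $S\ge3$.

*Step 1: a bound by a single average.* Put $u=\lambda_k\delta\ge-1$ and $w=\mathrm e^{-u}$. Averaging the inequality $(1+u)^2\mathrm e^{-u}\le1+u$ gives

$$(\bar w-1)+\overline{u^2w}\le-2\,\overline{uw}.$$

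Both terms on the left are non-negative, so $(\bar w-1)\overline{u^2w}\le(\overline{uw})^2$. Therefore

$$\frac1{N^2}\sum_{j<l}(\delta_j-\delta_l)^2w_jw_l=\bar w\,\overline{\delta^2w}-(\overline{\delta w})^2\le\overline{\delta^2w},$$

which is also true when $\lambda_k=0$. Let $\delta^-=\max(-\delta,0)$. Since $\mathrm e^{1/3}<1.4$, convexity gives $w\le1+\frac65\lambda_k\delta^-$. We now sum (A7), using $\sum_kk\lambda_k=\frac23\beta\binom n2$, and find

$$1-M_n\le\binom n2\frac1{N-1}\;\overline{\delta^2\big(1+\tfrac45\beta\delta^-\big)}.$$

It thus suffices to prove $\sum_s\chi(\delta_s)\ge0$, where

$$\chi(\delta)=\psi(\delta)-\theta\delta^2\big(1+\tfrac45\beta\delta^-\big),\qquad\psi(\delta)=\frac{(1+\delta)^n-1-n\delta}{\binom n2},\qquad\theta=\frac{2n-1}{N-1}\le\frac2S .$$

*Step 2: reduction to one variable.* For $\delta\ge0$, $\chi$ is a polynomial with non-negative coefficients and $\chi(0)=0$, so it is convex and superadditive there. Let the negative $\delta_s$ be $-b_1,-b_2,\dots$. There are at most $m=S-1$ positive $\delta_s$, and their sum is $\sum_hb_h$. They contribute at least

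$$m\,\chi\Big(\sum_hb_h/m\Big)\ge\sum_hm\,\chi(b_h/m).$$

So we need only show that $m\chi(b/m)+\chi(-b)\ge0$ for $0<b\le1$.

Put $v=(n-2)b/m$. Then

$$\psi(b/m)\ge\frac{b^2}{m^2}\Big(1+\frac v3\Big),\qquad\psi(-b)\ge\frac{b^2}{1+mv/2}.$$

The first inequality follows from the binomial theorem. With $z=1-b$, the second rearranges to

$$z\,[nz^{n-1}-(n-2)z^n-nz+n-2]\ge0 .$$

This holds because the bracket is convex on $[0,1]$ and vanishes, with its derivative, at $z=1$. After multiplication by $m/b^2$, it remains to check that

$$L\equiv1+\frac v3+\frac2{v+2/m}\ \ge\ \theta\Big(S+\frac45m\beta b\Big)\equiv L'.$$

*Step 3: three cases.* The arithmetic–geometric mean inequality gives $L\ge1+\sqrt{8/3}-2/(3m)$.

- If $S\ge4$, then $L>2.41$ and $L'\le2+8m/(5S^2)\le2.3$.
- If $S=3$ and $n\le5$, then $L>2.29$ and $L'\le\frac9{14}\big(3+\frac8{15}\big)<2.28$.
- If $S=3$ and $n\ge6$, then $\beta b=2v/(N-2)\le v/8$, so $L'\le2+2v/15$. Hence $L-L'\ge(v^2-4v+5)/(5+5v)>0$. ∎

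### A.3. Arbitrary weights

Given $X_1,\dots,X_K\ge0$ with sum $T$, define for $j\ne k$

$$D_{jk}=\phi(T)-\phi(T-X_j)-\phi(T-X_k)+\phi(T-X_j-X_k).$$

**Lemma 3.** *(a) $D_{jk}\ge0$, and for all real $g_j$,*

$$\sum_{j\ne k}D_{jk}|g_jg_k|\le2\log2\sum_jX_jg_j^2.\tag{A8}$$

*(b) Let $Q_j$ be probability distributions, and $\rho_j$ bounded probability densities with respect to them. Let the $\omega_j$ be independent, with distributions $[1+\tau(\rho_j-1)]Q_j$ for $0\le\tau\le1$. Let $X_j$ be a bounded non-negative function of $\omega_j$, and let $G(\tau)$ be the mean of $\phi(\sum_jX_j)$. Then*

$$|G(1)-G(0)-G'(0)|\le2\log2\sum_j\int X_j\,d(\rho_j,1)\,\mathrm dQ_j.\tag{A9}$$

*Proof.* (a) Indices with $X_j=0$ can be dropped. By (A1), with $z=T-X_j-X_k$,

$$D_{jk}=\int_0^\infty\mathrm e^{-tz}(1-\mathrm e^{-tX_j})(1-\mathrm e^{-tX_k})\frac{\mathrm dt}{t^2}\ge0 .$$

Apply the Cauchy–Schwarz inequality to this integral. The two resulting integrals are second differences of $\phi$, centred at $z+X_j$ and $z+X_k$, so (A3) gives

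$$D_{jk}|g_jg_k|\le2\log2\,\frac{X_jX_k|g_jg_k|}{\sqrt{(T-X_j)(T-X_k)}}\le\log2\;X_jX_k\Big(\frac{g_j^2}{T-X_j}+\frac{g_k^2}{T-X_k}\Big).$$

Summing, with $\sum_{k\ne j}X_k=T-X_j$, proves (A8). This last step is Schur's test.

(b) Write $\mathbb E_\tau$ for the mean at $\tau<1$, and set $g_j=(\rho_j-1)/[1+\tau(\rho_j-1)]$, so that $\mathbb E_\tau g_j=0$. Then

$$G''(\tau)=\sum_{j\ne k}\mathbb E_\tau[g_jg_k\phi(T)]=\sum_{j\ne k}\mathbb E_\tau[g_jg_kD_{jk}],\tag{A10}$$

because each of the three added terms is free of $\omega_j$ or of $\omega_k$. By (A8), $|G''|\le2\log2\sum_j\mathbb E_\tau[X_jg_j^2]$. Multiply by $1-\tau$ and integrate, using

$$\int_0^1\frac{(1-\tau)(\rho-1)^2}{1+\tau(\rho-1)}\,\mathrm d\tau=d(\rho,1).\tag{A11}$$

This gives (A9). ∎

## Appendix B.

We now prove the theorems of sections 3 and 4.

### B.1. Balanced designs (theorems 1 and 2)

Consider three ways of obtaining $n$ responses:

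1. choose a stimulus uniformly and take its $n$ responses;
2. choose $n$ of the $N$ responses without replacement;
3. draw $n$ independent responses from $P$.

In each case let $Z_i$ be the sum of their weights $E_i(r)$. Denote the three values of $n^{-1}\sum_i\langle\phi(Z_i)\rangle$ by $U$, $U_{\rm sh}$ and $U_0$. Shuffling changes only the first term on the right of (3), so $\langle J\rangle=U-U_{\rm sh}$.

The mean of $Z_i$ is the same in all three cases. With $y_s=\int\mathrm e^{-tE_i(r)}\,\mathrm dP_s$, the three values of $\langle\mathrm e^{-tZ_i}\rangle$ are $\overline{y^n}$, $M_n$ and $\bar y^{\,n}$. Lemma 2 and (A2) give $0\le U_0-U_{\rm sh}\le(U-U_0)/(2n-1)$, that is,

$$0\le U-U_0\le\langle J\rangle\le\frac{2n}{2n-1}(U-U_0).\tag{B1}$$

Moreover $U>U_0$ unless, for every $i$ and $t$, all the $y_s$ coincide. By uniqueness of Laplace transforms, this proves the remark after theorem 2.

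For theorem 2, apply (A9) to $n$ responses, with $Q_j=P$, $\rho_j=\mathrm dP_s/\mathrm dP$ and $X_j=E_i(r_j)$. Summed over $i$, its right-hand side is $2\log2\,nI(s)$. The term $G'(0)$ is linear in $P_s-P$ and disappears on averaging over $s$. Hence $U-U_0\le2\log2\,I$, and (B1) gives (10).

For a binning the linear terms cancel in the same way. Omitting bins with $p(i)=0$, we have

$$U-U_0=\frac1S\sum_{s,i}B_n\big(p(i|s),p(i)\big),\qquad I^{\rm D}=\frac1S\sum_{s,i}d\big(p(i|s),p(i)\big).\tag{B2}$$

Lemma 1 and (B1) now give (8). Using instead $A_n(v)\le2\log2\,(n-1)v$ in (A4) gives (15).

For sharpness, let $p_0$ attain the maximum in (6). Take two stimuli $\sigma=\pm1$ with bin probabilities

$$(p_0+\sigma\epsilon,\ p_0-\sigma\epsilon,\ 1-2p_0).$$

By (B2), $I^{\rm D}=\epsilon^2/p_0+\mathrm O(\epsilon^3)$ and $U-U_0=c_n\epsilon^2/p_0+\mathrm O(\epsilon^3)$.

Given the stimuli $\sigma_1,\dots,\sigma_n$ of the chosen trials, $\langle\phi(Z_i)\rangle$ is symmetric in the variables $\sigma_j\epsilon$ and affine in each. Its first-order term averages to zero, and its second-order term is proportional to $\sum_{j<k}\sigma_j\sigma_k$. The mean of $\sigma_j\sigma_k$ is 1 in the first way of sampling and $-1/(2n-1)$ in the second. Thus

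$$U_0-U_{\rm sh}=\frac{U-U_0}{2n-1}+\mathrm O(\epsilon^3),$$

and $\langle J\rangle/I^{\rm D}\to2nc_n/(2n-1)$ as $\epsilon\to0$. ∎

### B.2. Unequal numbers of trials (theorem 3)

Let the cell fire with probability $q+\epsilon b_s$, where $0<q<1$ and $\sum_sN_sb_s=0$. Put $\Psi_n(q)=\Phi_n(q)+\Phi_n(1-q)$. A trial chosen at random has mean perturbation zero, so $\langle I_{\rm sh}\rangle$ has no term of first order in $\epsilon$. Since $\langle J\rangle=0$ at $\epsilon=0$, (3) gives

$$N\langle J\rangle=\epsilon\sum_sb_s\Psi_{N_s}'(q)+\mathrm O(\epsilon^2).$$

Now $\Psi_n'(0)/n=\phi(n-1)-\phi(n)$ is strictly decreasing in $n$. For small $q>0$, the numbers $\Psi'_{N_s}(q)/N_s$ are therefore not all equal, and the $b_s$ can be chosen so that the first-order coefficient is non-zero. But $0<I=\mathrm O(\epsilon^2)$. Letting $\epsilon\to0$ from either side proves the theorem. ∎

### B.3. The modified correction (theorem 4)

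The last term of (2) is a sum of functions of single labels, and cancels exactly in (12). The term $\phi(N_s)$ contributes zero on average, because true and redrawn labels have the same distribution. Only $\sum_i\phi(Z_i(s))$ need be considered.

Condition on all the responses. The weights are then fixed, and the variables $\omega_j=\mathbf 1_{s_j=s}$ are independent with means $\pi_j(s)=p(s|r_j)$. Let $G_{is}(\tau)$ be the mean of $\phi(\sum_jx_{ij}\omega_j)$ when $\omega_j$ has mean $p(s)+\tau[\pi_j(s)-p(s)]$. It is affine in each of these means, so the sum over $j$ in (12) produces $G'_{is}(0)$. Hence

$$Np(s)\langle J^*(s)\rangle=\Big\langle\sum_i\big[G_{is}(1)-G_{is}(0)-G_{is}'(0)\big]\Big\rangle.\tag{B3}$$

(i) By (A9), the $i$th bracket is at most $2\log2\sum_jx_{ij}\,d(\pi_j(s),p(s))$ in absolute value. The claim follows from $\sum_ix_{ij}=1$ and

$$\langle d(\pi_j(s),p(s))\rangle=p(s)I(s).\tag{B4}$$

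(ii) A bin with fewer than two trials contributes nothing. Suppose bin $i$ holds $K\ge2$ trials, and let $\bar\pi(s)$ be the mean of their $\pi_j(s)$. By the arithmetic–geometric mean inequality,

$$\prod_{j\in i}\big[1-\pi_j(s)(1-\mathrm e^{-t})\big]\le\big[1-\bar\pi(s)(1-\mathrm e^{-t})\big]^K .$$

So (A2) gives $G_{is}(1)\le\Phi_K(\bar\pi(s))$, a special case of a theorem of Hoeffding (1956). Also $G_{is}(0)=\Phi_K(p(s))$ and, by symmetry, $G'_{is}(0)=\Phi_K'(p(s))[\bar\pi(s)-p(s)]$. The bracket in (B3), summed over $s$, is therefore at most

$$K\sum_sB_K(\bar\pi(s),p(s))\le c_5K\sum_sd(\bar\pi(s),p(s))\le c_5\sum_{j\in i}\sum_sd(\pi_j(s),p(s)),$$

by lemma 1 and the convexity of $d$. Summing over bins and using (B4) proves (ii).

(iii) Here we average without conditioning. A trial falls in the cell $(s,i)$ with probability $p(s)p(i|s)$ if its label is kept, and $p(s)p(i)$ if it is redrawn. Thus

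$$p(s)\langle J^*(s)\rangle=\sum_iB_N\big(p(s)p(i|s),\,p(s)p(i)\big).$$

The same sum with $d$ in place of $B_N$ equals $p(s)I^{\rm D}(s)$, so lemma 1(b) gives the inequality. The limit follows from (A4), because $A_N(v)\to1$ boundedly for $v>0$.

For sharpness, take $S=2$, equiprobable responses $r=\pm1$, and $p(1|r)=p(1)+\epsilon r$. Let $N$ be a multiple of $K$. Sort the responses, breaking ties by trial number, and cut them into consecutive bins of $K$ trials. At most one bin contains both response values. By (B3) and (B4), with $p=p(s)$,

$$\lim_{N\to\infty}\frac{\langle J^*(s)\rangle}{I(s)}=\frac{B_K(p+\epsilon,p)+B_K(p-\epsilon,p)}{d(p+\epsilon,p)+d(p-\epsilon,p)}.$$

This tends to $A_K(p)$ as $\epsilon\to0$. For (i), take $K=2$ and $p\to1$, since $A_2(p)=2p\log2$. For (ii), take $K=5$ and $p=\frac12$, which gives $c_5$ for both stimuli. ∎

### B.4. Equiprobable stimuli (theorem 5)

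Let $I_0=N^{-1}\sum_sF_0(s)$, the mean raw information about freshly drawn labels. The value of $I_N$ is unchanged by renaming the stimuli. For equiprobable stimuli it follows that $\sum_sF_j(s)$ does not depend on $s_j$, and equals $NI_0$. Therefore

$$J^*=I_N-I_0,\qquad J=J^*+I_0-I_{\rm sh}.$$

For a binning with prescribed occupancies, $I_{\rm sh}$ depends only on the $N_s$, and $I_0$ is its multinomial average. So $\langle J\rangle=\langle J^*\rangle$. The second claim follows from theorem 4(ii) and its example, in which the occupancies are prescribed.

For (13), by theorem 4(i), it remains to show that

$$\langle I_0-I_{\rm sh}\rangle\le4\log2\,\frac SN\,I.\tag{B5}$$

Condition on the responses. Let $f(K)$ be the mean of $\sum_i\phi(\sum_{j\in\mathcal A}x_{ij})$ over all sets $\mathcal A$ of $K$ trials. Put $\Delta(K)=f(K)-2f(K-1)+f(K-2)$ for $K\ge2$, and $\Delta(0)=\Delta(1)=0$. Take $g_j=1$ in (A8), sum over $i$ and average over $\mathcal A$. This gives $0\le K(K-1)\Delta(K)\le2K\log2$, and hence

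$$0\le\Delta(K)\le\frac{4\log2}K\qquad(K\ge1).$$

Let $G_s(\tau)=\mathbb E_\tau f(\sum_j\omega_j)$, with the interpolation of B.3. By (3),

$$N\langle I_0-I_{\rm sh}\rangle=\sum_s\langle G_s(0)-G_s(1)\rangle .$$

Each $G_s'(0)$ is the same multiple of $\sum_j[\pi_j(s)-1/S]$, so $\sum_sG_s'(0)=0$. Arguing as in (A10), and using $\sum_{j\ne k}h_jh_k\ge-\sum_jh_j^2$ with $h_j=\omega_jg_j$, we obtain

$$-G_s''(\tau)=-\mathbb E_\tau\Big[\Delta\Big(\sum_l\omega_l\Big)\sum_{j\ne k}\omega_j\omega_kg_jg_k\Big]\le4\log2\sum_j\mathbb E_\tau[\omega_jg_j^2]\;\mathbb E_\tau\frac1{1+\sum_{k\ne j}\omega_k}.$$

In each term the first factor depends only on $r_j$ and the second only on the other responses, so the average over responses factorizes. After that average, $\sum_{k\ne j}\omega_k$ is binomial with parameters $N-1$ and $1/S$, for every $\tau$. The second factor then equals $(S/N)[1-(1-1/S)^N]\le S/N$.

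Integrating against $1-\tau$, and using (A11) and (B4), we find

$$\langle G_s(0)+G_s'(0)-G_s(1)\rangle\le4\log2\,S\,p(s)I(s).$$

Summing over $s$ proves (B5). ∎
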